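# A First-Moment Proof of the Conditional False Alarm Guarantee for Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Out-of-Distribution (OOD) detection test of Magesh, Veeravalli, Roy and Jha, which combines several arbitrarily dependent scores through conformal p-values. Their main theorem says that, with probability at least $1-\delta$ over the calibration set, the conditional probability of false alarm is at most $\alpha$. We give a short, self-contained proof with the same thresholds and the same sample size condition. We bound the indicator of an alarm by a sum $A+B$, in which $A$ depends only on the test input and has mean $\alpha$, while $B$ is a count that depends only on the calibration set and has mean at most $\delta$. The distribution of the conformal p-values is never needed, and the scores may have ties.

## I. Introduction

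An OOD detector for a Machine Learning (ML) model is usually calibrated once and then applied to many inputs. Its user therefore needs a false alarm guarantee for the calibration set at hand, and an average over all calibration sets does not provide one. Such a guarantee was obtained by Magesh et al. [1, Theorem 1] for a test that combines $K$ scores of the same input. The result has since been applied to hallucination detection in language models [2].

The only proof of this theorem that we know of in the literature is the one in [1], which follows Benjamini and Yekutieli [3]. There, the alarm event is split according to which hypotheses are rejected, and the resulting triple sum is reordered and summed by parts. This leaves a weighted sum of $K^2$ conditional probabilities. Each is then controlled through its Beta distribution, which is quoted from the literature on conformal inference (see [4], [5]).

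Two other lines of work are closely related. The first concerns valid p-values with arbitrary dependence, for which the corresponding bound is Hommel's inequality [6]. In [7] and [8], this inequality is derived by giving weight $1/j$ to a p-value in the $j$-th cell of a uniform grid. Related arguments appear in [9], [10], and recently in [11]. The second concerns conditioning on the calibration set, and goes back to the tolerance limits of Wilks [12]. In [4], a single threshold is treated through a binomial tail. In [5], all thresholds for one score are treated at once, by relating conformal p-values to actual p-values through uniform order statistics.

In this work, we borrow the weights $1/j$ from the first line of work and the comparison with actual p-values from the second. Neither idea is new. The simplification comes from placing the weights directly on the *actual* p-values, whose distribution is known exactly and is unaffected by the calibration set. The conformal p-values then enter only through one deterministic count.

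### Contributions

1. We prove a pointwise inequality (Lemma 1) that separates the randomness of the test input from that of the calibration set.
2. We deduce Theorem 1 of [1] at full strength by computing two means. No result from multiple testing or conformal inference is assumed.
3. The same proof covers scores with arbitrary distributions, whereas the Beta law used in [1] requires continuous ones.

## II. Problem Statement

Let $s^1,\dots,s^K$ be real-valued score functions derived from an ML model. The model and the score functions are held fixed. Write $n=n_{\mathrm{cal}}$, let $\mathcal T_{\mathrm{cal}}=(X_1,\dots,X_n)$ be the calibration set, and let $X_0=X_{\mathrm{test}}$. All probabilities are taken under the in-distribution hypothesis $\mathrm H_0$, under which $X_0,\dots,X_n$ are independent and identically distributed. Put $T^i_k=s^i(X_k)$ and $[K]=\{1,\dots,K\}$. The $K$ scores of one input may depend on each other in any way.

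Fix $\alpha\in(0,1)$ and $\epsilon>0$. For $i,j\in[K]$, the conformal p-values and the thresholds of [1] are

$$
\hat Q^i=\frac{1+|\{k\in[n]:T^i_k\ge T^i_0\}|}{n+1},
\qquad
\alpha_j=\frac{jc}{1+\epsilon},
\qquad\text{where}\quad
c=\frac{\alpha}{K\sum_{\ell=1}^K 1/\ell}.
$$

In the notation of [1], $\alpha_j=\alpha j/(C(K)K)$. Algorithm 1 of [1] declares OOD exactly when

$$
\text{for some } m\in[K],\text{ at least } m \text{ of } \hat Q^1,\dots,\hat Q^K \text{ are at most } \alpha_m. \tag{1}
$$

The quantity to be controlled is

$$
\mathrm{P_F}(\mathcal T_{\mathrm{cal}})=\mathrm P(\text{declare OOD}\mid\mathcal T_{\mathrm{cal}}).
$$

The sample size condition is expressed through

$$
a_j=\lfloor (n+1)\alpha_j\rfloor,\qquad b_j=n+1-a_j,\qquad \mu_j=\frac{a_j}{n+1},
$$

and the CDF $I_x(a,b)$ of the $\mathrm{Beta}(a,b)$ distribution. We set $I_x(0,b)=1$, so that $a_j=0$ is allowed.

## III. Proposed Approach

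In this section, we define the two terms $A$ and $B$ and show that one of them accounts for every alarm.

### A. Levels of the scores

If score $i$ has a continuous CDF $F^i$, its actual p-value at $X_k$ is $Q^i_k=1-F^i(T^i_k)$. Otherwise, we break ties at random in the standard way recalled in Appendix A. This is done in the analysis only, and the test is unchanged. In either case, $Q^i_k$ is uniform on $[0,1]$, and a strictly smaller score never has a smaller p-value.

Define the *level* $L^i_k=1+\lfloor Q^i_k/c\rfloor$. Since $Kc<1$, we have

$$
\mathrm P(L^i_k=j)=c\quad\text{for } j\in[K], \tag{2}
$$

$$
L^i_k<L^i_0\ \Longrightarrow\ T^i_k\ge T^i_0. \tag{3}
$$

Let $N^i_j=|\{k\in[n]:L^i_k\le j\}|$ be the number of calibration points of level at most $j$ for score $i$, and put

$$
A=\sum_{i=1}^K\frac{\mathbf 1\{L^i_0\le K\}}{L^i_0},
\qquad
B=\sum_{i=1}^K\sum_{j=1}^K\mathbf 1\{N^i_j<a_j\}.
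$$

Thus $A$ measures how extreme the test input is, and $B$ counts the tails in which the calibration set has too few points.

### B. Theoretical Guarantees

**Lemma 1.** *For every realization of the data,*

$$
\mathbf 1\{\text{declare OOD}\}\le A+B. \tag{4}
$$

*Proof.* Since $A\ge0$ and $B$ is a nonnegative integer, we may assume that OOD is declared and $B=0$. Take $m$ as in (1), and consider an index $i$ with $\hat Q^i\le\alpha_m$. If $L^i_0>m$, then (3) gives

$$
\hat Q^i\ \ge\ \frac{1+N^i_m}{n+1}\ \ge\ \frac{1+a_m}{n+1}\ >\ \alpha_m,
$$

a contradiction. Hence $L^i_0\le m$ for at least $m$ indices $i$, and $A\ge m\cdot\frac1m=1$. ∎

We can now state the main theorem of [1], with its sample size condition written out.

**Theorem 1.** *Fix $\alpha,\delta\in(0,1)$ and $\epsilon>0$, and suppose that $n$ satisfies*

$$
\min_{j\in[K]} I_{(1+\epsilon)\mu_j}(a_j,b_j)\ \ge\ 1-\frac{\delta}{K^2}. \tag{5}
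$$

*Then the test (1) has $\mathrm{P_F}(\mathcal T_{\mathrm{cal}})\le\alpha$ with probability at least $1-\delta$ over $\mathcal T_{\mathrm{cal}}$.*

The theorem follows from Lemma 1 because $\mathrm E[A]=\alpha$ and $\mathrm E[B]\le\delta$. Each of these takes one line, and both are computed in Appendix B.

## IV. Comparison with Prior Proofs

We compare our argument with the proof in [1], and with the shortest alternative that we can assemble from known results. The alternative applies [5, Theorem 4] to each score, and takes a union bound to obtain $K$ conditionally valid p-values. It then applies Hommel's inequality under the conditional law, with one of the short proofs in [7], [8]. Table I lists the steps of each route, including those inside the results it cites.

**Table I.** Steps used to prove Theorem 1.

| Step | Proof in [1] | [5] with [7], [8] | This paper |
|---|---|---|---|
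| Splitting by the set of rejected hypotheses | yes | no | no |
| Order statistics of the calibration scores | yes | yes | no |
| Conditional distribution of the conformal p-values | yes | yes | no |
| Summation by parts or stochastic ordering | yes | yes | no |
| Weights $1/j$ | yes | yes | yes |
| Union bound over Beta (binomial) tails | yes | yes | yes |

Both of the other routes put the weights on p-values that depend on the calibration set. They must first bound the conditional CDFs of these p-values, and then convert the CDF bounds into a bound on the mean weight. Neither step arises here, because each level has probability exactly $c$ by (2). The saving is largest relative to [1]. Relative to the assembled route, it consists of removing these two steps and the order statistics behind them. The last two rows of the table match the harmonic sum in the thresholds and the bound $\delta/K^2$ in (5), both of which are part of the statement.

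## V. Conclusion

We showed that the conditional false alarm guarantee of [1] follows from one pointwise inequality and two expectations. The argument also explains the guarantee. Unless the calibration set has too few points in some tail, every false alarm lies in the event $\{A\ge1\}$. This event has probability at most $\alpha$ and does not involve the calibration set.

## Appendix

### A. Preliminaries

We include proofs of the two textbook facts that we use.

*Binomial tails.* For integers $0\le a\le n$ and $x\in[0,1]$,

$$
\mathrm P(\mathrm{Bin}(n,x)\ge a)=I_x(a,n+1-a). \tag{6}
$$

For $a=0$, this is our convention. For $a\ge1$, both sides vanish at $x=0$. The derivative of $\sum_{k=a}^n\binom nk x^k(1-x)^{n-k}$ telescopes to $n\binom{n-1}{a-1}x^{a-1}(1-x)^{n-a}$, which is the $\mathrm{Beta}(a,n+1-a)$ density.

*Actual p-values with ties* (see [13]). This paragraph is needed only for scores with atoms. Let $V_0,\dots,V_n$ be independent and uniform on $[0,1]$, and independent of the data. Define

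$$
Q^i_k=\mathrm P(T^i_0>t)+V_k\,\mathrm P(T^i_0=t),\quad\text{evaluated at } t=T^i_k.
$$

For continuous $F^i$, this equals $1-F^i(T^i_k)$. A score $t$ receives a p-value in the interval $J(t)=[\mathrm P(T^i_0>t),\,\mathrm P(T^i_0\ge t)]$. If $t<t'$, then $\min J(t)\ge\max J(t')$, so a strictly smaller score never has a smaller p-value.

To check uniformity, fix $u\in(0,1)$ and choose a quantile $t$ with $u\in J(t)$. Then $Q^i_k\le u$ when $T^i_k>t$, and $Q^i_k\ge u$ when $T^i_k<t$. Any mass at $T^i_k=t$ is spread over $J(t)$ with density one. Hence $\mathrm P(Q^i_k<u)\le u\le\mathrm P(Q^i_k\le u)$ for every $u\in(0,1)$, and $Q^i_k$ is uniform.

### B. Proof of Theorem 1

By (2) and the definition of $c$,

$$
\mathrm E[A]=K\sum_{j=1}^K\frac cj=\alpha.
$$

By (2) and the independence of the calibration points, $N^i_j\sim\mathrm{Bin}(n,jc)$. Since $jc=(1+\epsilon)\alpha_j\ge(1+\epsilon)\mu_j$, it follows from (6) and (5) that

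$$
\mathrm E[B]=K\sum_{j=1}^K\bigl(1-I_{jc}(a_j,b_j)\bigr)\le\delta.
$$

Now average (4) over the test input, holding the calibration points fixed. (With ties, each $V_k$ is regarded as part of $X_k$.) This gives

$$
\mathrm{P_F}(\mathcal T_{\mathrm{cal}})\le\alpha+B.
$$

As $B$ is a nonnegative integer, $\mathrm P\bigl(\mathrm{P_F}(\mathcal T_{\mathrm{cal}})>\alpha\bigr)\le\mathrm P(B\ge1)\le\mathrm E[B]\le\delta$. ∎
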